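# Sharp Worst-Case Rates for Three Ways of Starting Iterative Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The $M$-sparse thresholding algorithm of Blumensath and Davies finds only local solutions, so its accuracy depends on how it is started. Its authors considered three choices: start from zero, start from the output of Matching Pursuit, or raise the sparsity level by one every $S$ iterations. We determine the worst-case error of each. The dictionary has unit norm atoms, the step size $\mu$ is a sufficiently small constant with $\mu\|\Phi\|^2\le 1/2$, and the signal has a representation of $\ell_1$ norm at most one. No incoherence or restricted isometry is assumed. From zero, the error has exact order $M^{-1/4}$. From Matching Pursuit it is $M^{-0.182\ldots+o(1)}$. The refinement therefore leaves the exponent of Matching Pursuit unchanged, and it can be worse than the zero start by a power of $M$. For every fixed $S$, the stepping strategy has exact order $\sqrt{(\log M)/M}$, strictly between Matching Pursuit and Orthogonal Matching Pursuit. Letting $S$ grow like a small power of the level removes the logarithm. All lower bounds use linearly independent atoms and signals with at most three terms, and they survive a final orthogonal projection.

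*Keywords and Phrases.* Sparse approximation, iterative hard thresholding, Matching Pursuit, lower bounds.

## 1. Introduction

To approximate a signal $x$ with $M$ columns of a matrix $\Phi$, Blumensath and Davies [1] proposed the *$M$-sparse algorithm*
$$y^{n+1}=H_M\big(y^n+\mu\Phi^T(x-\Phi y^n)\big),\tag{1.1}$$
where $H_M$ keeps the $M$ entries of largest magnitude. They absorb the step size into the dictionary, so (1.1) is their algorithm applied to $\sqrt\mu\,\Phi$. When $\mu\|\Phi\|^2<1$ the error never increases.

In their experiments the zero start did worse than Matching Pursuit (MP) [2]. They recommended either using (1.1) to refine the output of MP, or raising the sparsity level gradually. The second method gave errors ranging from about those of MP to about those of Orthogonal Matching Pursuit (OMP). We ask how much accuracy each strategy can guarantee.

### 1.1 Dictionaries and Signals

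A *dictionary* is a real matrix $\Phi$ of any finite size whose columns, the *atoms*, have unit norm. Unmarked norms are Euclidean or spectral. We write
$$r^n=x-\Phi y^n,\qquad g^n=\Phi^Tr^n,\qquad f_n=\|r^n\|^2,\qquad \beta=\mu\|\Phi\|^2 .$$
The inner product of an atom with the residual is its *correlation*. MP repeatedly picks an atom $\phi$ of largest absolute correlation and replaces $r$ by $r-\langle r,\phi\rangle\phi$. In all algorithms, ties go to the smallest index.

**Definition 1.** $\mathcal A_\mu$ is the set of pairs $(\Phi,x)$ such that $\mu\|\Phi\|^2\le1/2$ and $x=\Phi z$ for some $z$ with $\|z\|_1\le1$.

This is the usual signal class of greedy approximation, together with a norm condition under which (1.1) is stable.

**Definition 2.** Let $\gamma_0=1.15\ldots$ be the root of
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma ,\tag{1.2}$$
and let $\alpha_0=\gamma_0/(4+2\gamma_0)=0.182\ldots$.

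### 1.2 Problem Formulation

We study the supremum over $\mathcal A_\mu$ of three errors.

- $E_{\rm zero}(M)$ is the worst limiting error of (1.1) from $y^0=0$.
- $E_{\rm MP}(M)$ is the worst limiting error of (1.1) when $y^0$ is produced by MP, stopped as soon as it has used $M$ distinct atoms [1, §4.1]. If MP never uses that many, its own limiting error, zero, is counted.
- $E_S(M)$ is the worst error after starting from zero and making $S$ iterations at each of the levels $1,2,\dots,M$ [1, §4.3].

The corresponding rates for greedy algorithms are known. OMP has error at most $M^{-1/2}$ [3], and no $M$-term method has a better order, even for orthonormal bases. Sil'nichenko [4] proved that $n$ steps of MP leave an error at most $C\|z\|_1n^{-\alpha_0}$. Klusowski and Siegel [7], building on [5, 6], showed that this exponent cannot be increased. Their theorem concerns MP alone. Thresholding can exchange atoms afterwards, and might therefore repair a bad selection.

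The standard guarantees for (1.1) assume a restricted isometry [8] or a bounded restricted condition number [9, 10]. The lower bounds of [10, 11] exhibit poor fixed points in terms of that condition number. A relative of the stepping strategy, with an exact projection at every step, was analysed under a restricted isometry condition in [12]. We know of no earlier sharp rate for any of the three quantities above.

### 1.3 Paper Overview

There is an absolute constant $\mu_0>0$ such that the following hold as $M\to\infty$, for each fixed $\mu\le\mu_0$ and $S\ge1$. Implied constants may depend on $\mu$ and $S$.

- $E_{\rm zero}(M)\asymp M^{-1/4}$ (section 2).
- $E_{\rm MP}(M)=M^{-\alpha_0+o(1)}$ (section 3).
- $E_S(M)\asymp\sqrt{(\log M)/M}$ (section 4).

The upper bounds need only $\beta<1$. The examples depend on $M$ and have dimension $O(M)$. Each section opens with a digest, and the longer proofs are in the appendices.

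## 2. Starting from zero

### 2.1 Digest: the Exponent 1/4

During the first $\sqrt M$ iterations the coefficient vector stays bounded, so every discarded entry is $O(M^{-1/2})$. This is long enough to bring the squared error down to $O(M^{-1/2})$. An example shows that further iterations need not help.

### 2.2 Two Inequalities

Let $b^n=y^n+\mu g^n-y^{n+1}$ be the part removed by thresholding. The first inequality below comes from the surrogate argument of [1]. The second adapts the standard estimate for proximal gradient methods [13].

**Lemma 1.** *Let $\beta<1$ and $x=\Phi z$ with $\|z\|_1\le1$. A thresholding step at any level $m\ge\|y^n\|_0$ satisfies*
$$(1-\beta)\|y^{n+1}-y^n\|^2\le\mu(f_n-f_{n+1}),\tag{2.1}$$
$$\mu f_{n+1}\le\|y^n-z\|^2-\|y^{n+1}-z\|^2+2\|b^n\|_\infty .\tag{2.2}$$

*Proof.* Put $d=y^{n+1}-y^n$. Then $\mu f_{n+1}\le\mu f_n-2\langle\mu g^n,d\rangle+\beta\|d\|^2$. Thresholding gives a nearest $m$-sparse vector, so $\|d-\mu g^n\|\le\|\mu g^n\|$. This proves (2.1).

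Also $f_n=\langle g^n,z-y^n\rangle\ge0$, and hence $\mu f_{n+1}\le2\langle\mu g^n,z-y^{n+1}\rangle+\|d\|^2$. Substituting $\mu g^n=d+b^n$ and using $b^n\perp y^{n+1}$ gives (2.2). □

### 2.3 Matching Bounds on the Error

**Theorem 1.** *Let $\beta<1$, $x=\Phi z$, $\|z\|_1\le1$ and $y^0=0$. Then $f_n\le10/(\mu\sqrt M)$ for all $n\ge\lfloor\sqrt M\rfloor$.*

*Conversely, for each $M\ge2$ there are linearly independent atoms with $\|\Phi\|^2\le3$, and a convex combination $x$ of three of them, with the following property. For every $\mu<1/3$, the atoms used by (1.1) span a space at distance $M^{-1/4}/\sqrt8$ from $x$.*

*Proof.* Let $N=\lfloor\sqrt M\rfloor$ and $D=\max_{n\le N}\|y^n-z\|$. For $n<N$,
$$\|b^n\|_\infty\le\|y^{n+1}\|/\sqrt M\le(1+D)/\sqrt M.$$
Summing (2.2) gives $D^2\le1+2(1+D)$, so $D\le3$. Summing again gives $\mu Nf_N\le1+8N/\sqrt M$, which proves the upper bound.

For the example take orthonormal vectors $e_0,\dots,e_{M-1},w,w'$, and put
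$$\bar e=\frac{e_1+\dots+e_{M-1}}{\sqrt{M-1}},\qquad\eta^2=\frac1{2\sqrt M},\qquad v=\frac{\bar e-e_0}2+\eta w .$$
The atoms are the $e_i$ and $h^\pm=v\pm\sqrt{1-\|v\|^2}\,w'$. The signal is $x=e_0/2+(h^++h^-)/4$. By induction,
$$r^n=\tfrac14(1-\mu)^n(e_0+\bar e)+\tfrac12\eta w .$$
Indeed, before thresholding the entries of $h^\pm$ equal $\mu/(4\sqrt M)$, while those of all $M$ atoms $e_i$ are at least $\mu/(4\sqrt{M-1})$. So only the $e_i$ are used, and their span is at distance $\eta/2$ from $x$. □

In this example the limiting error exceeds the smallest non-zero coefficient by a factor of order $M^{1/4}$. The error bound of [1, Lemma 8], as printed in the 2007 manuscript, therefore needs an additional factor depending on the dictionary.

## 3. Starting from Matching Pursuit

### 3.1 Digest: Refinement Does Not Improve the Exponent

By [4] and (2.1), $E_{\rm MP}(M)=O(M^{-\alpha_0})$. We show that this exponent is exact.

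A slow run of MP is not enough for this. If its squared error is $a$, most of its coefficients are of order $\sqrt{a/M}$. After projection onto the selected atoms, some missing atom has absolute correlation at least $a$, which is far larger. So the projected MP solution is not a fixed point of (1.1).

We append a final phase to a slow run. This phase leaves a residual almost orthogonal to the signal and to all the early atoms. It also selects atoms along which (1.1) drifts slowly. The drift raises every small coefficient to order at least $a$, and does so as fast as the correlation of the missing atoms grows. As a result, no exchange ever occurs.

### 3.2 Hiding the Signal

The next lemma is a form of a device used for MP in [5, 7].

**Lemma 2.** *Let $\Phi_0$ have linearly independent atoms, and let $x$ lie outside their span, with $\|x\|\le A$. Consider a run of MP steps and thresholding steps on $(\Phi_0,x)$, starting from zero. Suppose that:*

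- *at each MP step the selected correlation is non-zero, and $|\langle r,x\rangle|$ is at most $A$ times its magnitude;*
- *at each thresholding step of level $m$, the $m$th largest magnitude in $y^{n+1}$ is non-zero, and $\mu|\langle r^n,x\rangle|$ is at most $A$ times it.*

*Then one can add two atoms with average $x/(2A)$ so that the run on $x/(2A)$ is the original run scaled by $1/(2A)$. The atoms remain independent, and the squared norm of the dictionary grows by at most $2$.*

*Proof.* Add $x/(2A)\pm(1-\|x\|^2/(4A^2))^{1/2}w$, where $w$ is a new orthogonal unit vector. While unused, both atoms have correlation $\langle r,x\rangle/(2A)$. Hence neither is ever selected. Both algorithms commute with positive scaling. □

### 3.3 A Slow Run with a Well-Conditioned Dictionary

The existence of MP runs with exponent arbitrarily close to $\alpha_0$ is the theorem of [7]. We need such a run with the additional properties (iii) and (iv).

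**Lemma 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds for each $\gamma>\gamma_0$ sufficiently close to $\gamma_0$. There are $\tau>0$, $\theta\in(0.9,1)$, numbers $0<t_0<t_1<\cdots$ and vectors $R_0,R_1,\dots$ in a Hilbert space such that, with $q_k=t_k-t_{k-1}$ and $d_k=(R_{k-1}-R_k)/q_k$:*

*(i) $\|d_k\|=1$ and $\|R_k\|^2=t_k^{-\gamma}$. The $q_k$ decrease, $q_k\sim\gamma t_k^{-\gamma-1}$, and $t_k^{\gamma+2}\asymp k$.*

*(ii) $\langle R_n,d_{n+1}\rangle=q_{n+1}$. Moreover $|\langle R_n,d_k\rangle|$ is less than $q_{n+1}$ for $k>n+1$, and at most $\theta^3q_{n+1}$ for $k\le n$.*

*(iii) $0\le\langle R_n,R_k\rangle\le\min(t_k^{-\gamma},2t_kq_{n+1})$, and $R_n\perp R_k$ if $t_k\le\tau t_n$.*

*(iv) The Gram matrix of $d_1,\dots,d_m$ has spectrum in $[c_0,C_0]$. The squared distance from $R_m$ to their span is at least $c_0t_m^{-\gamma}$. The projection of $R_m$ onto that span has $k$th coefficient $O(q_k)$, uniformly in $m$.*

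The proof is in appendix A.

### 3.4 The Lower Bound

**Theorem 2.** *There is an absolute constant $B$ with the following property. Fix $\alpha>\alpha_0$ and $0<\mu<1/B$. For all large $M$ there are $M+2$ linearly independent atoms with $\|\Phi\|^2\le B$, and a signal $x$ that is the average of two of them, such that:*

- *the $M$-sparse algorithm, started from the MP solution with $M$ distinct atoms, never changes its support;*
- *the span of this support is at distance at least $c(\alpha,\mu)M^{-\alpha}$ from $x$, where $c(\alpha,\mu)>0$.*

The proof is in appendix B. Take $\alpha<1/4$ and apply Theorem 1 to the same input. Discarding the MP solution and starting from zero then reduces the error by a factor of order at least $M^{1/4-\alpha}$.

## 4. Stepping through the sparsity levels

### 4.1 Digest: a Logarithmic Gap to OMP

With $S$ iterations per level, the worst squared error is of order $(\log M)/M$. The logarithm arises because $\|y^n\|^2$ can grow by a constant each time the level doubles. Coefficients stored in this way can later cancel the correlation of the correct atoms. If level $m$ receives $\lceil m^\epsilon\rceil$ iterations, the early levels contribute little and the rate of OMP is attained.

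Let stage $m$ consist of $S_m\ge1$ steps at level $m$, starting from $y^0=0$. Put
$$T_m=S_1+\dots+S_m,\qquad F_m=f_{T_m},\qquad \Delta_m=F_{m-1}-F_m.$$

### 4.2 Bounding the Discarded Entries

**Lemma 4.** *If $\beta<1$, every step $n$ of stage $m$ satisfies $\|b^n\|_\infty\le4\Lambda$, where $\Lambda=\sqrt{\mu\Delta_m/(1-\beta)}$.*

*Proof.* By (2.1), every step of the stage has length at most $\Lambda$. Call step $k$ *regular* if $y^k$ and $y^{k+1}$ have the same support, of size $m$. The first step of the stage is not regular.

At an irregular step $k$, either $b^k=0$ or a new index $j$ enters. In the second case $\|b^k\|_\infty\le|y_j^{k+1}|\le\Lambda$. In both cases the claim holds, and $\mu\|g^k\|_\infty\le2\Lambda$.

For a regular step $n$, let $k$ be the last irregular step before it. The support $\Gamma$ has been fixed since then, so $r^n=Pr^{k+1}$ with $P=(I-\mu\Phi_\Gamma\Phi_\Gamma^T)^{n-k-1}$. Since $(I-P)^2\preceq I-P^2$, we have $\|r^n-r^{k+1}\|^2\le\Delta_m$. Therefore
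$$\|b^n\|_\infty\le\mu\|g^n\|_\infty\le2\Lambda+\mu\|\Phi\|\Lambda+\mu\sqrt{\Delta_m}\le4\Lambda.\qquad\square$$

### 4.3 The Upper Bound

**Theorem 3.** *Let $\beta<1$, $x=\Phi z$, $\|z\|_1\le1$, and $S_{m+1}\le2S_m$ for all $m$. Then*
$$F_M\le\frac{131}{\mu(1-\beta)\,T_M}\sum_{m=1}^M\frac{S_m^2}{T_m}.$$
*In particular, for every constant schedule $S_m=S$,*
$$F_M\le\frac{131(1+\log M)}{\mu(1-\beta)M}.$$
*For $S_m=\lceil m^\epsilon\rceil$ with $0<\epsilon\le1$, the factor $1+\log M$ can be replaced by $16/\epsilon$.*

*Proof.* Put $Q=(1-\beta)^{-1}\sum S_m^2/T_m\ge S_1$ and $X=\mu(S_1+2\sum S_mF_m)$, with sums over $1\le m\le M$. Since $F_0\le1$, summation by parts gives
$$\mu\sum T_m\Delta_m\le\mu\sum S_mF_{m-1}\le X.$$
Sum (2.2) over all steps. Lemma 4 and the Cauchy–Schwarz inequality give
$$\mu\sum S_mF_m\le1+8\sqrt{\frac{\mu}{1-\beta}}\sum S_m\sqrt{\Delta_m}\le1+8\sqrt{QX}.$$
Hence $X\le3Q+16\sqrt{QX}$, so $X\le262Q$. The bound follows because $2\mu T_MF_M\le X$. For the last claim use $S_m\le2m^\epsilon$ and $T_m\ge m^{1+\epsilon}/2$. □

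### 4.4 The Logarithm Is Necessary

**Theorem 4.** *Fix $S\ge1$ and $0<\mu\le1/10$. For all large $M$ there are linearly independent atoms with $\|\Phi\|^2\le5$, and a signal $x$ that is the average of two of them, with the following property. After $S$ iterations at each of the levels $1,\dots,M$, the span of the selected atoms is at distance at least $c(\mu,S)\sqrt{(\log M)/M}$ from $x$, where $c(\mu,S)>0$.*

The proof is in appendix C. Together with [4], Theorems 1 to 4 give the rates of subsection 1.3, with $\mu_0=\min\{1/10,1/(2B)\}$.

## 5. Conclusion

On $\mathcal A_\mu$, the two remedies proposed in [1] have very different guarantees. Refining MP retains the exponent of MP, which is smaller than that of the zero start. Stepping comes within a factor $\sqrt{\log M}$ of the optimal rate with one iteration per level, and no fixed number of iterations per level removes that factor.

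These are worst-case statements, so they do not conflict with the experiments of [1] on random dictionaries. We have not determined the $M^{o(1)}$ factor in $E_{\rm MP}$ or the best dependence of the constants on $\mu$ and $S$.

## A. Proof of Lemma 3

We prescribe the inner products of the residuals.

**The profile.** Put $v_0=(1+\gamma_0)^{-1/(2+\gamma_0)}$. Equation (1.2) says that $v_0=1-(1+\gamma_0)^{-2}$. Let $\kappa_0=0$ for $v\le0$, let $\kappa_0=1$ for $v\ge1$, and let
$$\kappa_0(v)=\begin{cases}\gamma_0v,&0\le v\le v_0,\\(1+\gamma_0)v^{-\gamma_0}-\gamma_0v^{-\gamma_0-1},&v_0\le v\le1.\end{cases}$$
The values and first derivatives match at $v_0$ and at $1$. On $(0,1]$ we have $0\le\kappa_0'\le\gamma_0$ and $v^{\gamma_0+1}(\kappa_0+v\kappa_0'/\gamma_0)\le1$.

Choose $\tau>0$ with $\gamma(1-4\tau)>\gamma_0$. Let $\kappa(v)$ be the average of $\kappa_0(\tilde v)$ over $s\in[\tau,2\tau]$, where $\tilde v=(v-s)/(1-2s)$. Then $\kappa=0$ on $[0,\tau]$, $\kappa=1$ on $[1-\tau,1]$, and $\kappa'$ is Lipschitz. On $[0,1]$,
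$$0\le\kappa'\le\frac{\gamma_0}{1-4\tau}<\gamma,\qquad 0\le P(v):=v^{\gamma+1}(\gamma\kappa+v\kappa')\le\gamma v^{\gamma-\gamma_0}.\tag{A.1}$$
It suffices to check the last inequality for each $s$. If $v\ge1/2$ and $\tilde v\le1$, it follows from $v\le\tilde v$ and the inequality for $\kappa_0$. If $\tilde v>1$, then $P=\gamma v^{\gamma+1}$. If $v<1/2$, use $P\le\gamma v^{\gamma+1}(1+v)$.

**Positive definiteness.** Put $\varphi(\xi)=e^{-\gamma|\xi|/2}\kappa(e^{-|\xi|})$. The distribution $\nu=(1+\gamma/2)^2\varphi-\varphi''$ consists of a mass $\gamma$ at zero and the density
$$v^{\gamma/2}\big[(1+\gamma)(\kappa-v\kappa')-v^2\kappa''\big],\qquad v=e^{-|\xi|}.$$
This density is uniformly $O(v^{1/2})$. As $\gamma\to\gamma_0$, which forces $\tau\to0$, it converges in $L^1$ to
$$(1+\gamma_0)^2e^{\gamma_0|\xi|/2}\,\mathbf 1_{|\xi|<\xi_0},\qquad \xi_0=-\log v_0<1/4.$$
We have $(\sin t)/t\ge-0.22$ and $e^{\gamma_0\xi_0/2}-1<0.16$. The Fourier transform of the limiting measure is therefore at least
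$$1.15-2(2.16)^2(0.25)(0.38)>1/4.$$
So for $\gamma$ near $\gamma_0$, the transform $\hat\nu$ lies between two positive absolute constants. Consequently $\hat\varphi$ is comparable to the transform of $e^{-\gamma|\xi|/2}$.

Define $K(s,t)=(st)^{-\gamma/2}\varphi(\log(t/s))$, which equals $t^{-\gamma}\kappa(s/t)$ for $s\le t$. We have shown that, as quadratic forms,
$$c_0K_0\preceq K\preceq C_0K_0,\qquad K_0(s,t)=\max(s,t)^{-\gamma}.\tag{A.2}$$

**The vectors.** Take $t_0$ large, and define $t_k>t_{k-1}$ by
$$(t_k-t_{k-1})^2=t_{k-1}^{-\gamma}-t_k^{-\gamma}.$$
Then $q_k$ is the mean of $\gamma s^{-\gamma-1}$ over $[t_{k-1},t_k]$. The ratios $t_{k-1}/t_k$ and $q_k/(\gamma t_{k-1}^{-\gamma-1})$ are uniformly as close to $1$ as we wish. Choose vectors with $\langle R_n,R_k\rangle=K(t_n,t_k)$. Since $\kappa(t_{k-1}/t_k)=1$, property (i) follows.

The number $\langle R_n,d_k\rangle$ is the mean of $-\partial_sK(t_n,s)$ over $[t_{k-1},t_k]$. This function equals

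- $-t_n^{-\gamma-1}\kappa'(s/t_n)$ for $s<t_n$;
- $\gamma s^{-\gamma-1}$ for $t_n<s\le t_n/(1-\tau)$;
- $t_n^{-\gamma-1}P(t_n/s)\le\gamma t_n^{-\gamma-1}(1-\tau)^{\gamma-\gamma_0}$ for larger $s$.

With (A.1), this proves (ii). Integrating from $s=0$ gives $K(t_n,t_k)\le2t_kq_{n+1}$. The rest of (iii) follows from the definition of $\kappa$.

If $K$ is replaced by $K_0$, the vectors $d_1,\dots,d_m$ become orthonormal and orthogonal to $R_m$. Thus (A.2) gives the first two claims of (iv).

For $j<k$, the number $\langle d_j,d_k\rangle$ is a mean of $\partial_s\partial_tK$, so it is $O(t_k^{-\gamma-2})=O(1/k)$. The off-diagonal part of row $k$ of the Gram matrix therefore has norm $O(k^{-1/2})$. The projection coefficients $z$ have norm $O(t_m^{-\gamma/2})$. The normal equations give
$$|z_k|\le|\langle R_m,d_k\rangle|+O(k^{-1/2}t_m^{-\gamma/2})=O(q_k).\qquad\square$$

## B. Proof of Theorem 2

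Fix $\gamma$ as in Lemma 3 with $\gamma/(4+2\gamma)\le\alpha$. We choose a small constant $\delta>0$ and then let $M\to\infty$. Constants $c,C$ and those in $O(\cdot)$ may depend on $\gamma$ and $\mu$, but not on $\delta$ unless indicated.

Put
$$L=\lceil M^{2/(2+\gamma)}\rceil,\quad m=M-3L-5,\quad T=t_m,\quad a=T^{-\gamma},\quad q=\theta q_{m+1}.$$
Since $\gamma>1$,
$$L\asymp T^2,\qquad q\asymp a/T,\qquad a/L\asymp q/T\asymp1/M,\qquad Lq^2\asymp a^2=o(q).\tag{B.1}$$
Let $p$ be the last index with $q_p\ge a$. Then $t_p\to\infty$ and $t_p=o(T)$. By Lemma 3(iii), $R_0,R_p,R_m$ are mutually orthogonal.

Let $V=\operatorname{span}(d_1,\dots,d_m)$, and let $R^\perp$ be the component of $R_m$ orthogonal to $V$. Then $\|R^\perp\|^2\asymp a$.

### B.1 The signal and the first atoms

Take orthonormal vectors $e_*,e_1',e_2',w_1,w_2$ and $e_{l,i}$ ($l\le L$, $i=1,2$), all orthogonal to the $R_k$. Set
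$$\delta'=\frac\delta{1-2\delta},\qquad\lambda=\frac{2-\delta'}{5-\delta},\qquad\rho=\lambda\delta^2(1-2\delta)\theta q,\qquad b=(1-2^{-1/2})q,$$
$$x=R_0-b\sum_{l,i}e_{l,i}+\rho e_*,$$
$$s_0=\frac{q}{\sqrt2a}(R_m-R_p)=-\frac q{\sqrt2a}\sum_{p<k\le m}q_kd_k,\qquad s=s_0-\frac aLe_* .$$
Both $s$ and its coefficient vector in the atoms $d_k,e_*$ have norm $o(1/T)$.

The dictionary $\Phi_0$ consists of $d_1,\dots,d_m$, the atom $e_*$, four atoms defined in B.3, and the $L$ triples
$$\phi_{l,i}=s+\zeta_l-\chi e_{l,i}\quad(i=1,2),\qquad\phi_{l,3}=(e_{l,1}+e_{l,2})/\sqrt2 .$$
Here $\chi=(1-\|s\|^2-a/L)^{1/2}=1-o(1)$.

Let $W$ be the span of all $M$ atoms with the terms $\zeta_l$ deleted. In B.4 we choose mutually orthogonal vectors $\zeta_l$ with
$$\zeta_l\perp W,\qquad\|\zeta_l\|^2=a/L,\qquad\langle x,\zeta_l\rangle=\delta^3a/L.\tag{B.2}$$
Until then we use only these prescribed inner products, so the construction is not circular.

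For any coefficient vector write $\sigma_l=y_{l,1}+y_{l,2}$, $\sigma=\sum\sigma_l$ and $\tilde r=r+\sum\sigma_l\zeta_l$. Inner products with vectors of $W$ are the same for $r$ and $\tilde r$, and
$$\langle r,\zeta_l\rangle=(a/L)(\delta^3-\sigma_l).\tag{B.3}$$

### B.2 The first two phases of MP

*Phase I.* MP selects $d_1,\dots,d_m$ in order. To see this, suppose the residual is $R_n+x-R_0$ with $n<m$. By Lemma 3(iii),
$$-o(q_{n+1})\le\langle R_n,s_0\rangle\le q/\sqrt2.$$
So $e_*$ and the atoms of the triples have absolute correlation at most $q+o(q_{n+1})<q_{n+1}$. By Lemma 3(ii), $d_{n+1}$ is selected with coefficient $q_{n+1}$.

*Phase II.* In the next $3L$ steps, each atom of each triple is selected once, with coefficient $q+o(q)$. We argue by induction. While the claim holds, $\sigma=O(Lq)$, and so
$$\langle r,s+\zeta_l\rangle=q/\sqrt2+o(q),\qquad|\langle r,d_k\rangle|\le\theta^2q+O(a^2).$$
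The second bound uses $|\langle R_p,d_k\rangle|\le q_{p+1}<a$. Up to a uniform $o(q)$, the correlations in a triple are as follows.

| Atom | State | Correlation |
|---|---|---|
| $\phi_{l,1}$ or $\phi_{l,2}$ | unused | $q$ |
| | used, with $\phi_{l,3}$ unused | $0$ |
| | whole triple used | $q/\sqrt2$ |
| $\phi_{l,3}$ | at most one partner used | magnitude below $q/2$ |
| | unused, with both partners used | $q$ |
| | used | $0$ |

The errors do not accumulate, since each triple is updated only three times. Until all triples are finished, some unused atom has correlation $q+o(q)$. All atoms in the other states have absolute correlation at most $\theta^2q+o(q)$. This proves the claim.

At the end of phase II write $\tilde r=u+\rho'e_*$ with $u\perp e_*$. Then $\rho\le\rho'=(1+o(1))\rho$, and
$$u=R_m-\sigma s_0+\sum_{l,i}o(q)\,e_{l,i},\qquad\|u-R_m\|=o(a).$$

### B.3 The third phase of MP

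Write $[X,Y,Z]=Xu+\|u\|(Yw_1+Zw_2)$. We steer $\tilde r-\rho'e_*$ along the polygon with vertices
$$P_0=[1,0,0],\qquad P_1=\delta[2,1,0],\qquad P_2=\delta^2[0,1,1].$$
Put $q'=\theta q\rho'/\rho$ and
$$v_1=\frac{q'}{\|u\|^2}[1,-\delta',0],\qquad v_2=\frac{\lambda q'}{\|u\|^2}[2,1-\delta,-\delta].$$
Each $v_i$ is a positive multiple of $P_{i-1}-P_i$ and has norm of order $M^{-1/2}$. The last four atoms are
$$\psi_i=v_i-\sqrt{1-\|v_i\|^2}\,e_i'\quad\text{and}\quad e_i'\qquad(i=1,2).$$
During phases I and II we have $|\langle\tilde r,u\rangle|\le a+o(a)$. These four atoms then have absolute correlation at most $\theta q+o(q)$, so they do not interfere.

In units of $q'$, the inner products at the vertices are:

| | $P_0$ | $P_1$ | $P_2$ |
|---|---|---|---|
| $v_1$ | $1$ | $\delta(2-\delta')$ | $-\delta^2\delta'$ |
| $v_2$ | $2\lambda$ | $\delta(2-\delta')$ | $\rho'/q'$ |

At the point $[X,Y,Z]$, the $d_k$ and the triples have absolute correlation at most $(\theta|X|+o(1))q'$. For small $\delta$ this is below the correlation of $v_i$ along the whole $i$th edge, with a margin $c_\delta q$. It suffices to check this at the vertices.

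Suppose MP selects $\psi_i$ with correlation $h$, from a residual orthogonal to $e_1'$ and $e_2'$. Afterwards $e_i'$ has correlation $h\sqrt{1-\|v_i\|^2}$. The other atom $\psi_j$ has correlation at most $h(1-\langle v_1,v_2\rangle)$. This is smaller, because $\langle v_1,v_2\rangle\ge\frac34\max_i\|v_i\|^2$ for small $\delta$. By the table, its negative values are too small to compete. So, unless $e_*$ intervenes, MP next selects $e_i'$. The two steps together subtract $hv_i$, which changes the coordinates by $O(1/M)$.

MP therefore follows the first edge and switches to $\psi_2$ within $O(1/M)$ of $P_1$. It does not switch back, since the table shows that $\langle r,v_2-v_1\rangle$ increases along the second edge. The atom $e_*$ has constant correlation $\rho'$, so it is selected within $O(1/M)$ of $P_2$. It is the $M$th distinct atom, and MP stops.

Call the output $y^0$. Its entries on the four atoms $\psi_i,e_i'$ are at least $c\delta T$, and
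$$\tilde r^0=P_2+O(\sqrt a/M)+O(\delta^2q)\,e_2'.\tag{B.4}$$

In phase I, $|\langle r,x\rangle|\le Cq_{n+1}$ by Lemma 3(iii) and (B.1). In phases II and III we have $\tilde r\perp R_0$, so $|\langle r,x\rangle|=O(Lq^2+qa)=o(q)$. Hence all MP steps satisfy the hypothesis of Lemma 2, with $A$ independent of $M$.

### B.4 Choice of the vectors $\zeta_l$

The vector
$$\frac{R^\perp}{\|R^\perp\|^2}+\frac{(\delta^{-1}-2)w_1+(\delta^{-2}-\delta^{-1}+2)w_2}{\|u\|}$$
has inner product $1$ with each of $x,P_0,P_1,P_2$, and is orthogonal to $W$. So the component $x^\perp$ of $x$ orthogonal to $W$ satisfies $\|x^\perp\|^2\ge c\delta^4a\ge2\delta^6a$.

In the span of $x^\perp$ and $L$ new directions, choose an orthonormal basis in which the first $L$ coordinates of $x^\perp$ equal $\delta^3\sqrt{a/L}$. Multiplying the first $L$ basis vectors by $\sqrt{a/L}$ gives (B.2). Moreover,
$$\operatorname{dist}(x,\operatorname{span}\Phi_0)^2\ge\|x^\perp\|^2-\delta^6a\ge\delta^6a.\tag{B.5}$$

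Adding the squared norms of the groups of atoms, and using $L\|s\|^2=o(1)$, gives $\|\Phi_0\|^2\le C_0+7$. We take $B=C_0+9$.

We also have
$$\Phi_0^T\Phi_0\succeq(c/M)I.\tag{B.6}$$
To see this, suppose $\|\Phi_0y\|\le1$. The components along the $\zeta_l$ give $\sum\sigma_l^2=O(M)$. Now project onto $W$, which deletes the $\zeta_l$. The components along $R^\perp$ and $w_1$ bound
$$y_{\psi_1}+2\lambda y_{\psi_2}\qquad\text{and}\qquad-\delta'y_{\psi_1}+\lambda(1-\delta)y_{\psi_2}$$
by $O(\sqrt M)$, and hence bound both $y_{\psi_i}$. The components along $e_i'$ and $e_{l,i}$ then bound the coefficients of the $e_i'$ and of the triples by $O(\sqrt M)$ in norm. Lemma 3(iv) bounds the remaining coefficients, which proves (B.6).

### B.5 The thresholding iterations

On $\Phi_0$, which has exactly $M$ atoms, (1.1) is the linear iteration $y^{n+1}=y^n+\mu g^n$. Let $\omega_n=\min(n/M,1)$, and let $\Delta$ denote the change between times $0$ and $n$.

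By (B.3) and (B.4), $\|g^0\|\le C\delta^2q$. With (B.6), this gives
$$\|g^n\|\le C\delta^2q,\qquad\|\Delta y\|\le C\delta^2T\omega_n .\tag{B.7}$$
We prove that, for all $n$,
$$\min_iy_i^n\ge c_\delta(q+a\omega_n),\qquad|\langle r^n,x\rangle|\le C(q+a\omega_n).\tag{B.8}$$

*The atoms $\psi_i,e_i'$.* By (B.7), their coefficients stay above $c\delta T/2$ when $\delta$ is small.

*The triples.* We have the identities
$$g_{l,3}=(\chi\sigma_l-2b)/\sqrt2-y_{l,3},\qquad g_{l,1}-g_{l,2}=-\chi^2(y_{l,1}-y_{l,2}).$$
Up to $O(\delta^2q)$, they give $\Delta y_{l,3}=\chi\Delta\sigma_l/\sqrt2$ and $\Delta y_{l,1}=\Delta y_{l,2}=\Delta\sigma_l/2$. Put $Z_l=\sigma_l+\sqrt2\chi y_{l,3}$, so that $\Delta Z_l=(1+\chi^2)\Delta\sigma_l+O(\delta^2q)$.

By (B.7), $\langle r^n,s\rangle=o(q/T)=o(a/L)$. Then (B.3) gives
$$Z_l^{n+1}-Z_l^n=2\mu\langle r^n,s+\zeta_l\rangle=\frac{2\mu a}L\Big(\delta^3+o(1)-\frac{\Delta Z_l}{1+\chi^2}\Big),$$
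uniformly in $l$ and $n$. Since $a/L\asymp1/M$, it follows that $\Delta Z_l\ge c\delta^3\omega_n$. Hence
$$\Delta\sigma_l\ge c\delta^3\omega_n-C\delta^2q,\qquad y_{l,i}^n\ge q/2+c\delta^3\omega_n\quad(i=1,2,3).\tag{B.9}$$

*The atom $e_*$.* Its correlation is $\rho+(a/L)\sigma-y_*$. Since $\sigma^n>0$ and $y_*^0\ge\rho$, induction gives $y_*^n\ge\rho$. By (B.7) and (B.9), also $y_*^n\ge c\delta^3a\omega_n-Cq$. A convex combination of these two bounds gives the required one.

*The atoms $d_k$.* The projection of $\Phi_0\Delta y$ onto $V$ is
$$\sum_k\Delta y_k\,d_k+\Delta\sigma\,s_0+O(\delta^2)\,P_Vu ,$$
where $P_V$ is the orthogonal projector and the last term comes from $\psi_1,\psi_2$. By (B.7) and Lemma 3(iv), this vector has coefficients $O(\delta^2q)$ in the basis $(d_k)$, while $P_Vu$ has coefficients $O(q_k)$. Therefore
$$\Delta y_k=\mathbf 1_{k>p}\,\frac{q\,\Delta\sigma}{\sqrt2a}\,q_k+O(\delta^2q_k).$$
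For $k\le p$ this gives $y_k^n\ge q_k/2\ge a/2$. For $k>p$, (B.1) and (B.9) give
$$y_k^n\ge q_k\big(\tfrac12+c\delta^3T\omega_n\big)\ge c_\delta(q+a\omega_n).$$

*The inner product with $x$.* Initially it is $o(q)$. The vector $x-R^\perp$ is a combination of atoms with coefficient norm $O(1)$, so $|\langle\Delta r,x-R^\perp\rangle|\le Cq$. Only the parts $\zeta_l$ and $v_i$ of the atoms can have non-zero inner product with $R^\perp$. These parts form a matrix of norm $O(M^{-1/2})$, so
$$|\langle\Delta r,R^\perp\rangle|\le C\sqrt{a/M}\,\|\Delta y\|\le Ca\omega_n .$$

This proves (B.8). Lemma 2 now applies to the whole run, with $A$ independent of $M$. The theorem follows from (B.5), since $\sqrt a\asymp M^{-\gamma/(4+2\gamma)}$. □

## C. Proof of Theorem 4

The notation of this appendix is local. Constants may depend on $\mu$ and $S$. They may also depend on a small constant $\delta$, once it has been chosen in C.2.

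### C.1 The construction

Put
$$J=\lfloor\tfrac12\log_2M\rfloor,\qquad k_0=\lceil20/\mu\rceil,\qquad b=\frac1{8k_0},\qquad\eta^2=\frac JM.$$
Take orthonormal vectors $e_1,\dots,e_{2M+1},w_0,\dots,w_J$, and let $x'=b\sum_{j=1}^J2^{-j/2}w_j$. The dictionary $\Phi_0$ consists of $e_1,\dots,e_{2M}$ and
$$\phi_j=2^{-j/2}w_j-\chi_je_j\quad(j\le J),\qquad\psi=\delta(x'+2\eta w_0)-\chi e_{J+1},$$
where $\chi_j,\chi>0$ normalise the atoms. These atoms are independent, and $\|\Phi_0\|^2\le3$.

Let $\xi$ have entries $1$ on $\psi$, $\chi$ on $e_{J+1}$, $-\delta b$ on $\phi_j$ and $-\delta b\chi_j$ on $e_j$ for $j\le J$, and zero elsewhere. Then $\Phi_0\xi=2\delta\eta w_0$ and $\|\xi\|^2\asymp J$. Define
$$\rho=1-\frac{4\mu\delta^2\eta^2}{\|\xi\|^2},\qquad q_k=\Big(\frac1{(k+k_0)^2}+\eta^2(1-\rho^S)\rho^{Sk}\Big)^{1/2}\quad(k\ge1).$$
For large $M$,
$$1-\rho\asymp\frac1M,\qquad q_k\asymp\frac1k+\frac{\sqrt J}M\quad(k\le2M),\qquad1-\frac\mu{20}\le\frac{q_{k+1}}{q_k}<1.\tag{C.1}$$
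The signal is
$$x=x'+\eta w_0+\sum_{k\le2M}q_ke_k+\Big(\sum_{k>2M}q_k^2\Big)^{1/2}e_{2M+1}.$$

We analyse an auxiliary process that never removes an atom. At each step $n$ divisible by $S$, it admits the outside atom of largest absolute correlation. At every step, it adds $\mu g_i^n$ to each admitted coefficient.

Let $k(n)$ be the least $k$ for which $e_k$ has not been admitted before step $n$, and put $\theta_n=q_{k(n)}$. We prove the following for $n<SM$.

- **(a)** Every outside atom has absolute correlation at most $1.5\,\theta_n$.
- **(b)** Every atom admitted before step $n$ has $y_i^{n+1}\ge1.8\,\mu\theta_n$. An atom admitted at step $n$ has $y_i^{n+1}\ge\mu\theta_n$.
- **(c)** $|\langle r^n,x\rangle|\le C\theta_n$.

By (a) and (b), the auxiliary process is exactly the stepping algorithm. By (b) and (c), Lemma 2 applies.

The $e_k$ will be admitted in order, so $n/S-J\le k(n)\le n/S+2$. In particular, no $e_k$ with $k>M$ is used. The squared distance from $x$ to the span of the selected atoms is then at least
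$$\sum_{k>M}q_k^2\ge\eta^2\rho^{S(M+1)}\ge cJ/M.$$
So the theorem follows from (a), (b) and (c).

### C.2 Until $\psi$ is admitted

During this period the process splits into orthogonal blocks $\{e_j,\phi_j\}$ and single atoms. Put $\kappa_j=b2^{-j}\le q_j/8$. While $\phi_j$ is outside, its correlation is $\kappa_j-\chi_j\langle r,e_j\rangle$. It is therefore not admitted before $e_j$.

Between the admissions of $e_j$ and $\phi_j$, the number $\langle r,e_j\rangle$ shrinks by the factor $1-\mu$ at each step. By (C.1),
$$0\le\langle r^n,e_j\rangle\le\theta_n^2/q_j<\theta_n .$$
So $\phi_j$ can be admitted only with a positive correlation, lying between $\theta_n$ and $\kappa_j$.

Once $\theta_n\le0.8\kappa_j$, the correlation of $\phi_j$ is at least $1.15\,\theta_n$. No further $e_k$ is then admitted before $\phi_j$. Hence $\kappa_j\le1.26\,\theta_n$ while $\phi_j$ is outside, which proves (a) for $\phi_j$. It also shows that only $O(2^j)$ atoms $e_k$, and no $\phi_i$ with $i>j$, can precede $\phi_j$. Thus $\phi_j$ is outside for only $O(2^j)$ steps of this period.

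Each block Gram matrix $G$ has non-positive off-diagonal entries, so $I-\mu G$ is entrywise non-negative. The correlations of admitted atoms therefore stay non-negative, and their coefficients never decrease. The first two updates of an atom admitted at step $n'$ total at least $\mu(2-\mu)\theta_{n'}$. This proves (b).

The full $j$th block has least eigenvalue $1-\chi_j\ge2^{-j-1}$. When $\phi_j$ is admitted, the block residual has norm $O(2^{-j/2})$ and its correlations are $O(2^{-j})$. Consequently
$$0\le\langle r^n,x'\rangle\le C\sum_j2^{-j}\exp(-cn2^{-j})\le\frac C{n+1}.\tag{C.2}$$
The same upper bound holds for $\sum q_j\langle r^n,e_j\rangle$, summed over the full blocks. For large $M$, these constants do not depend on $\delta$. Since $\theta_n\ge1/(n+k_0+2)$, we can fix $\delta$ so that $\delta\langle r^n,x'\rangle\le\theta_n/10$.

The correlation of $\psi$ is
$$\kappa+\delta\langle r,x'\rangle-\chi\langle r,e_{J+1}\rangle,\qquad\kappa=2\delta\eta^2.$$
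The argument used for $\phi_j$ shows that $\kappa\le1.26\,\theta_n$ while $\psi$ is outside, which proves (a) for $\psi$. Its admission requires a positive correlation and $\kappa\ge0.9\,\theta_n$. So $\psi$ is admitted at a step $n_0\asymp M/J$.

By (C.1), the admitted $e_k$ that evolve alone contribute a geometrically decaying sum, of size $O(\theta_n^2)$, to $\langle r^n,x\rangle$. The outside $e_k$, together with $e_{2M+1}$, contribute
$$\sum_{k\ge k(n)}q_k^2=\eta^2\rho^{Sk(n)}+O(\theta_n).\tag{C.3}$$
Both statements also hold after $n_0$. For $n\le n_0$ we have $\eta^2=O(\theta_n)$, so (C.2) and (C.3) prove (c) in this period.

### C.3 After $\psi$ is admitted

Now all outside atoms are among the $e_k$, so (a) holds. The set
$$\Gamma=\{\psi,\phi_1,\dots,\phi_J,e_1,\dots,e_{J+1}\}$$
evolves independently of the other atoms.

The Gram matrix $G_0$ of $\Gamma\setminus\{\psi\}$ has least eigenvalue at least $M^{-1/2}/2$, and these atoms were all admitted by step $O(\sqrt M)$. At time $n_0$ their coefficients therefore equal the least squares solution $y^\circ$, up to $O(e^{-M^{1/5}})$. We call such errors negligible. They remain so when summed over $SM$ steps.

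Up to negligible errors, $g^{n_0}_\Gamma$ equals $\kappa$ at $\psi$ and zero elsewhere. Hence $\|g_\Gamma^n\|\le2\kappa$ for all later $n$. Reversing the signs of $\phi_j$ and $e_j$ for $j\le J$ makes all off-diagonal Gram entries on $\Gamma$ non-positive. As before, the coefficients of $\psi$ and $e_{J+1}$ are then non-decreasing up to negligible errors, and they satisfy (b).

Write
$$y_\Gamma^n=y^\circ+y_\psi^n\xi+\ell^n,\qquad \ell^n_\psi=0.$$
The correlations on $\Gamma\setminus\{\psi\}$ equal $-G_0\ell^n$, so $\|\ell^n\|=O(JM^{-1/2})$. Thus
$$Y^n:=\frac{\langle\xi,y_\Gamma^n-y^\circ\rangle}{\|\xi\|^2}=y_\psi^n+O(M^{-1/3}).$$
From $\Phi_0\xi=2\delta\eta w_0$ we obtain
$$2\delta(Y^{n+1}-Y^n)=(1-\rho)(1-2\delta y_\psi^n).$$
Solving this recursion gives
$$1-2\delta y_\psi^n=\rho^{n-n_0}+O(M^{-1/3}).\tag{C.4}$$
In particular $\delta y_\psi^n\le1/2+o(1)$. The coefficients of $\phi_j$ and $e_j$ for $j\le J$ therefore stay above $b/3$. This completes (b).

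For (c), use $x'+\eta w_0=(\psi+\chi e_{J+1})/\delta-\eta w_0$. With (C.3) and (C.4), this gives
$$\langle r^n,x\rangle=\eta^2\big(\rho^{Sk(n)}-\rho^{n-n_0}\big)+O(\|g_\Gamma^n\|+\theta_n).$$
The two main terms cancel up to $O(\eta^2(n_0+J)/M)=O(1/M)$. It remains to show that $\|g_\Gamma^n\|=O(\theta_n)$.

For $n\le2n_0$ this follows from $\|g_\Gamma^n\|\le2\kappa$. For $n>2n_0$, interlacing shows that all but one eigenvalue of the Gram matrix of $\Gamma$ are at least $M^{-1/2}/2$. The corresponding components of $g_\Gamma^n$ are negligible. The remaining eigenvalue is at most $\|\Phi_0\xi\|^2/\|\xi\|^2=O(1/M)$. The residual in the span of $\Gamma$ has norm at most $2\eta$, so the remaining component is
$$O(\eta/\sqrt M)=O(\sqrt J/M)=O(\theta_n).$$
This proves (c), and with it the theorem. □

## References

[1] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *Journal of Fourier Analysis and Applications*, vol. 14, pp. 629–654, 2008. Section and lemma numbers refer to the manuscript of April 2007.

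[2] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Transactions on Signal Processing*, vol. 41, 1993.

[3] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Advances in Computational Mathematics*, vol. 5, 1996.

[4] A. V. Sil'nichenko, "Rate of convergence of greedy algorithms," *Mathematical Notes*, vol. 76, 2004.

[5] E. D. Livshitz and V. N. Temlyakov, "Two lower estimates in greedy approximation," *Constructive Approximation*, vol. 19, 2003.

[6] E. D. Livshits, "Lower bounds for the rate of convergence of greedy algorithms," *Izvestiya: Mathematics*, vol. 73, 2009.

[7] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679.

[8] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Applied and Computational Harmonic Analysis*, vol. 27, 2009.

[9] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," arXiv:1410.5137.

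[10] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," arXiv:1804.08841.

[11] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime," arXiv:2204.08274.

[12] J.-L. Bouchot, S. Foucart and P. Hitczenko, "Hard thresholding pursuit algorithms: number of iterations," *Applied and Computational Harmonic Analysis*, vol. 41, 2016.

[13] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.
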